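\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,paralist}

\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\bs{\boldsymbol}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Absolute Stability in the Infinite Sector Is Undecidable for Continuous-Time Momentum Methods with a Single Time-Varying Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Momentum-based algorithms over non-ideal networks are often analysed through the eigenvalues obtained by freezing the link gains. This paper shows that, for general linear momentum filters, no algorithm can replace this analysis by an exact test. We consider a continuous-time method that minimizes a scalar quadratic and receives its gradient over one scalar link. We prove that it is undecidable whether the method converges under every time-varying link nonlinearity with positive, finite sector bounds. The internal dynamics of the filter are fixed, with coefficients built from algebraic numbers, $\pi$ and $\ln2$. The only input is a rational output vector, and all instances in the reduction are stable at every constant positive gain. For such data, the Lur'e problem in the infinite sector is therefore undecidable in continuous time with a single time-varying nonlinearity. The proof constructs a filter that forces the worst-case link to act at exact grid times, and encodes a computation in the choice of these times.
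\end{abstract}

\begin{highlights}
\item Undecidability of absolute stability in continuous time with one scalar, time-varying nonlinearity in the infinite sector.
\item One fixed filter with non-rational coefficients; only its rational output weights vary.
\item An exact reduction from arbitrary real switching times to a finite alphabet.
\end{highlights}

\end{frontmatter}

\section{Introduction}\label{sec_intro}

Optimization algorithms that run over a network receive their data through quantizers, saturating devices and links of varying quality. A standard model for these effects is a nonlinearity confined to a sector. Doostmohammadian and Rabiee \cite{DR} study gradient tracking with a momentum term in this model. They write the nonlinearity as a time-varying gain, locate the eigenvalues of the system with the gain frozen, and propose this approach for other networked algorithms. Frozen eigenvalues, however, do not determine the stability of a time-varying system. One would like an exact test in their place: given an algorithm, does it converge whatever the sector and however the link varies? A first-order method is a linear system in feedback with its gradient \cite{LRP}. For a quadratic cost and one link, the question is thus the time-varying form of the absolute stability problem of Lur'e and Postnikov \cite{LP}.

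The existing literature gives sufficient conditions, such as the circle criterion, and exact variational conditions that have been worked out in orders two and three \cite{PR,Marg}. Negative results concern other classes of systems. In discrete time, stability of desynchronized iterations has no algebraic criterion \cite{Koz}, and both boundedness of matrix products \cite{BT} and stability of saturated systems \cite{BBKT} are undecidable. In continuous time, stability of switched linear systems with many modes is NP-hard \cite{GO}, and stability of polynomial vector fields is undecidable \cite{Korda,SLL}. The closest work is \cite{SW}, which proves that uniform stability of continuous-time switched linear systems with three or more modes is undecidable. These results do not cover a single scalar nonlinearity in continuous time.

This case has two difficulties of its own. A general switching signal changes a whole matrix at once, whereas a scalar link changes only a term of rank one. Moreover, the link may act at any real time, and arbitrarily often. The growth that signals the outcome of a long computation is exponentially small in its length, so no fixed error from rounding the switching times can be tolerated.

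In this paper, we overcome both difficulties. The main contributions are as follows:
\begin{enumerate}[(i)]
\item We prove that absolute stability in the infinite sector is undecidable for continuous-time loops with one scalar time-varying nonlinearity (Theorem~\ref{thm}). The state matrix is fixed, with entries built from algebraic numbers, $\pi$ and $\ln 2$. The input is a rational vector.
\item The stable instances cannot even be enumerated by an algorithm. This remains true under the promise that the frozen system is Hurwitz at every positive gain.
\item We construct filters that can be destabilized only if they can be destabilized on a prescribed integer grid (Lemma~\ref{lem_round}). The reduction is exact, and it leaves a free choice of letters that the filter can read.
\end{enumerate}
Reducing from probabilistic automata follows \cite{BT}, and we use the fixed automaton of Rote \cite{Rote}. The simulation by a single continuous-time link is the contribution of this paper.

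Section~\ref{sec_prob} states the problem. Section~\ref{sec_main} constructs the filter and proves the theorem. Section~\ref{sec_app} gives consequences for networked systems, and Section~\ref{sec_con} concludes.

\textit{Notations:} See Table~\ref{tab}. The bracket $[E]$ equals $1$ if $E$ holds and $0$ otherwise, and $(h*v)(t)=\int_0^\infty h(s)v(t-s)\,ds$.

\begin{table}[h]
\centering
\caption{Main symbols}\label{tab}
\begin{tabular}{cl}
\hline\hline
\textbf{Symbol}&\textbf{Description}\\ \hline
$\xi(t)$, $\underline\kappa$, $\overline\kappa$&link gain and its sector bounds\\
$h$, $H$&impulse response and transfer function of the filter\\
$t_k$, $\sigma_k$&time and letter of sample $k$\\
$a_k$, $J_k$&amplitude and jump size at sample $k$\\
$n$&number of samples in a frame\\
$\eps$, $\rho$&small parameter and decay factor of the filter\\
\hline\hline
\end{tabular}
\end{table}

\section{Terminology and Problem Statement}\label{sec_prob}

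One node holds the cost $F(x)=\frac12(x-x^*)^2$ and sends gradients to a second node, which runs
\begin{align}\label{eq_alg}
\dot v=-g(t,\nabla F(x)),\qquad \dot{\bs\zeta}=A\bs\zeta+\mb b v,\qquad x=v-\mb c^\top\bs\zeta .
\end{align}
The scalar $v$ accumulates the received gradients, and the filter with Hurwitz matrix $A$ supplies the momentum. The choice $\mb c=\mb 0$ gives gradient flow. A first-order filter gives, up to scaling, momentum with a look-ahead gradient. Let $h(t)=\mb c^\top e^{At}\mb b$, with Laplace transform $H$. Our filters have $H(0)\ne1$, so there is a unique equilibrium, at which $x=x^*$. We shift it to the origin and take $x^*=0$.

\begin{ass}\label{ass}
The map $g$ is Borel measurable, $g(t,0)=0$, and there are $0<\underline\kappa\le\overline\kappa<\infty$ with $\underline\kappa x^2\le x\,g(t,x)\le\overline\kappa x^2$ for all $t,x$.
\end{ass}

We call \eqref{eq_alg} \emph{absolutely stable} if every absolutely continuous solution tends to zero for every such $g$. No sector is fixed in advance. Along a solution, $g(t,x)=\xi(t)x$ with $\xi(t)\in[\underline\kappa,\overline\kappa]$, so $\mb s=[v;\bs\zeta]$ satisfies
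\begin{align}\label{eq_comp}
\dot{\mb s}=\big(A_0+\xi(t)(P-I)\big)\mb s,\qquad
A_0=\begin{pmatrix}0&0\\ \mb b&A\end{pmatrix},\quad
P=\begin{pmatrix}0&\mb c^\top\\0&I\end{pmatrix}.
\end{align}
Here $P^2=P$ and $P-I$ has rank one. The flow of $A_0$ holds $v$ constant, while $P$ replaces $v$ by a \emph{sample} of the filter output.

A \emph{schedule} is a locally finite set of sample times, unbounded in both directions. A \emph{trajectory} on it is a right-continuous function $v$, bounded as $t\to-\infty$ and constant between samples, with $v(t)=(h*v)(t)$ at every sample. A periodic schedule is \emph{unstable} if the corresponding product of matrices $P$ and $e^{tA_0}$ over one period has spectral radius greater than one. Taking the real or imaginary part of a Floquet solution shows that such a schedule carries a nonzero trajectory tending to zero as $t\to-\infty$.

\begin{lem}\label{lem_crit}
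Suppose that $A_0+\xi(P-I)$ is Hurwitz for every constant $\xi>0$.
\begin{enumerate}[(a)]
\item If no periodic schedule is unstable, then \eqref{eq_comp} is uniformly exponentially stable in each sector $[\underline\kappa,\overline\kappa]$.
\item Otherwise, some gain that switches periodically between two positive values makes $x$ unbounded.
\item The time reversal of an unstable periodic schedule is unstable.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Every element of the semigroup $\mc S$ generated by $P$ and $e^{tA_0}$, $t\ge0$, has spectral radius at most one. Put $A_0$ and $P$ in common block-triangular form over $\mathbb C$ with irreducible diagonal blocks. It suffices to treat one block. There $\mc S$ spans all matrices, by Burnside's theorem \cite{RR}. Since $\operatorname{tr}(SS')$ is bounded for $S,S'\in\mc S$, the semigroup is bounded. Choose a norm in which its elements are contractions.

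The transition matrix over $[0,T]$ is
\[
\Phi=e^{-\int_0^T\xi}\sum_{k\ge0}\int_{0<t_1<\dots<t_k<T}
\xi(t_1)\cdots\xi(t_k)\,e^{(T-t_k)A_0}P\cdots Pe^{t_1A_0}\,dt .
\]
This is an average of elements of $\mc S$. Its weights are at least $p=e^{-\overline\kappa T}$ times those for the constant gain $\underline\kappa$. Choose $T$ so that the transition matrix for that gain has norm at most $1/2$. Then $\|\Phi\|\le1-p/2$.

(b) The transition matrix for gain $\xi$ over time $\xi^{-1/2}$ tends to $P$ as $\xi\to\infty$. The one over a fixed time $t$ tends to $e^{tA_0}$ as $\xi\to0$. By continuity of the spectral radius, a periodic two-valued gain gives exponential growth of $\mb s$. If $x$ were bounded, $\mb s$ would grow at most linearly.

(c) Write $P=I+\mb e\mb f^\top$ and expand the trace of a product of total duration $T$. Besides $\operatorname{tr}e^{TA_0}$, each nonempty subset of the samples contributes the product of $\mb f^\top e^{tA_0}\mb e$ over its cyclic gaps $t$. This is invariant under reversal. The same holds for all powers of the product, so the spectrum is invariant.
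\end{proof}

\begin{lem}\label{lem_rote}
\cite[Theorem~1(d)]{Rote} There are fixed rational column-stochastic $28\times28$ matrices $\Gamma_0,\Gamma_1$ for which the following is undecidable. Given a rational probability vector $\mb p_0$, does some product $\Gamma$ of $\Gamma_0,\Gamma_1$ make the first entry of $\Gamma\mb p_0$ exceed $1/28$?
\end{lem}

We allow the empty product. This keeps the problem undecidable, since the version without it reduces to the inputs $\Gamma_0\mb p_0$ and $\Gamma_1\mb p_0$. Call $\mb p_0$ \emph{positive} if the answer is yes, and \emph{negative} otherwise.

We need a form in which repeating a letter has no effect; compare the dimension doubling in \cite{SW}. Define $Q_\sigma(\mb y,\mb y')=(\mb y,\Gamma_\sigma\mb y)$ for $\sigma=0,1$, and $Q_2(\mb y,\mb y')=(\mb y',\mb y')$. In dimension $d=112$, put
\[
T_\sigma=\begin{pmatrix}0&Q_\sigma\\Q_\sigma&0\end{pmatrix}\quad(\sigma=0,1,2),\qquad T_3=T_4=0 .
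\]
Let $\mb p=[\mb p_0;\mb p_0;\mb p_0;\mb p_0]$ and $\mb q=[\mb e_1-\mb 1/28;\mb 0;\mb 0;\mb 0]$. Then $\mb p_0$ is positive exactly when $\mb q^\top T\mb p>0$ for some product $T$ of $T_0,T_1,T_2$. Each $T_\sigma$ has zero diagonal. It is idempotent on the invariant subspace of vectors with two equal halves, which contains $\mb p$.

\section{The Momentum Filter and Undecidability Results}\label{sec_main}

Below, $\eps>0$ is a sufficiently small rational number. The positive constants $c,C$, and those in $O(\cdot)$, do not depend on $\eps$, on $\mb p$, or on the schedule. Thus one value of $\eps$ serves for all inputs.

\subsection{Construction of the filter}

The filter has three levels. At order $1$, it makes $v$ alternate in sign. At order $\eps$, it rewards jumps that fall on a grid. At orders $\eps^2$ and $\eps^3$, it reads letters from the grid points chosen and multiplies the matrices $T_\sigma$.

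\paragraph{The grid} Let $n=10d+10$. Write an integer as $k=Kn+i$, with \emph{frame} $K$ and \emph{slot} $0\le i<n$. The slots in $\mc I=\{5,10,\dots,10d+5\}$ are \emph{gates}, and the last gate $o=10d+5$ is the \emph{referee}. A \emph{label} is a pair $(i,\sigma)$, whose letter $\sigma$ lies in $\{0,\dots,4\}$ for a gate and is $0$ for any other slot. Number the labels $1,\dots,n'$, and set
\[
B=10^{n'+1},\qquad M=5B,\qquad N=10M,\qquad L=2nN .
\]
If $(i,\sigma)$ has number $j$, let $\tau(i,\sigma)=\sigma B+10^j\in(0,M)$. Reduction modulo $B$ shows that a signed sum of at most eight values of $\tau$ vanishes only if the labels cancel in pairs.

A \emph{forward} schedule has the times
\[
t_k=kN+\tau(k\bmod n,\sigma_k),\qquad k\in\mathbb Z,
\]
with arbitrary permitted letters $\sigma_k$. Forward schedules and their time reversals, up to translation and reindexing, are called \emph{regular}. Let $\Lambda_m\subset[mN-M,mN+M]$ be the finite set of all possible values of $t_k-t_{k-m}$.

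\begin{lem}\label{lem_comb}
If a finite sequence $(t_k)$ satisfies $t_k-t_{k-m}\in\Lambda_m$ for $m=1,2,3$ whenever both terms exist, then it is a segment of a periodic regular schedule. The period can be chosen to exceed the number of gaps by at most $n$.
\end{lem}
\begin{proof}
Write the $k$-th gap as $N+\tau(X_k)-\tau(Y_k)$, where the slot of $X_k$ follows that of $Y_k$ modulo $n$. Two consecutive gaps add up to an element of $\Lambda_2$, so two labels cancel. Hence either $X_k=Y_{k+1}$ or $Y_k=X_{k+1}$, and not both.

Suppose that one type of cancellation is followed by the other. In the sum of the three gaps, four labels remain, and the slots of the positive ones differ from those of the negative ones. Such a sum is not in $\Lambda_3$. The type is therefore constant, and the sequence is forward or reversed forward. Complete the labels to a multiple of $n$ and repeat them.
\end{proof}

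\paragraph{The first two levels} Let $\mu(t)=2\mu_j\sin^2\pi t$ on $[j,j+1]$, $j\in\mathbb Z$, where the nonzero masses are
\begin{align*}
\mu_j&=\tfrac18\quad\text{for } j\in\{0,-\tfrac B2,\pm\tfrac{3B}2,\pm\tfrac{5B}2,\pm\tfrac{7B}2\},\\
\mu_j&=\tfrac1{14M}\quad\text{for } M\le j<8M,\qquad \mu_{-2M}=-\tfrac12 .
\end{align*}
On $t\ge0$ this is a probability density, and on $t\le0$ it has integral zero. For every gate $i$,
\begin{align}\label{eq_mass}
\int_0^{\tau(i,\sigma)-\tau(i,\sigma')}\mu(t)\,dt=\frac{\sigma-\sigma'}8 .
\end{align}
With $\phi(t)=\max\{0,1-16t^2\}^3$, define
\[
S(t)=-t^2\phi(t)+\sum_{m=1}^3(-1)^m\sum_{\ell\in\Lambda_m}\phi(t-\ell),\qquad
h_0=-(1-6\eps)\mu+\eps S' .
\]
On a regular schedule, write $v=(-1)^ka_k$ on $[t_k,t_{k+1})$, and $J_k=a_k+a_{k-1}$. Integration by parts gives
\begin{align}\label{eq_nom}
(-1)^k(h_0*v)(t_k)=(1-6\eps)a_{k-1}+\eps\sum_{m=1}^3J_{k-m}=\sum_{m=1}^4w_ma_{k-m},
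\end{align}
where $(w_1,\dots,w_4)=(1-5\eps,2\eps,2\eps,\eps)$. These weights sum to one.

\paragraph{The tail} A finite-dimensional filter cannot have the compactly supported response $h_0$, so we add a geometric tail and account for it exactly. Fix $\rho=2^{-\nu L}\le\eps^3$ with an integer $\nu\ge3$, and let
\begin{align}\label{eq_hhat}
\hat h(t)=(1-\rho)\sum_{j\ge0}\rho^jh_0(t-jL)+W'(t).
\end{align}

Call coefficients $W_{kl}$, $l<k$, \emph{realizable} if
\[
W_{kl}=(\alpha+j\beta)\rho^j\qquad\text{for } k-l=m+2nj,\quad 0\le m<2n,
\]
where $\alpha=O(\eps^2)$ and $\beta=O(1)$ are rational numbers that depend only on $m$ and on the labels $X,Y$ of $k,l$, and vanish when $X=Y$. To such coefficients we associate
\[
W(t)=\sum_{j\ge0}\ \sum_{m,X,Y}(-1)^m(\alpha+j\beta)\rho^j\,\phi\big(t-jL-mN-\tau(X)+\tau(Y)\big).
\]
The inner sum runs over the triples in which the slots of $X$ and $Y$ differ by $m$ modulo $n$. The centres of these bumps are distinct nonzero integers. On a forward schedule, therefore, $W(t_k-t_l)=(-1)^{k-l}W_{kl}$.

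Put $l=k-2nj$ with $j\ge1$. By \eqref{eq_mass}, the kernel $-\mu(t-jL)$ contributes $a_{l-1}+(\sigma_l-\sigma_k)J_l/8$ to sample $k$, after multiplication by $(-1)^k$. With $\gamma=(1-\rho)(1-6\eps)/8$, the trajectories of $\hat h$ on a forward schedule are thus the solutions of
\begin{align}\label{eq_rec}
a_k=(\mathsf Ma)_k+\gamma\sum_{j\ge1}\rho^j(\sigma_{k-2nj}-\sigma_k)J_{k-2nj}+\sum_{l<k}W_{kl}J_l ,
\end{align}
where
\[
(\mathsf Ma)_k=(1-\rho)\sum_{j\ge0}\rho^j\sum_{m=1}^4w_ma_{k-m-2nj}
\]
is a weighted average of past amplitudes.

\paragraph{The computation} Write $J_i^K=J_{Kn+i}$, and similarly for other sequences. Assign the $2d$ vectors $\bs\chi_i=\pm\mb e_1,\dots,\pm\mb e_d$ to the gates other than the referee, and put $\bs\chi_i=\mb 0$ for all remaining slots. Then $\sum_i\bs\chi_i=\mb 0$ and $\sum_i\bs\chi_i\bs\chi_i^\top=2I$. Define
\begin{align*}
\mb U^K&=\tfrac12\sum_{i\in\mc I}J_i^KT_{\sigma_i^K}\bs\chi_i+\tfrac12[\sigma_o^K=3]J_o^K\mb p,&
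V^K&=\tfrac12\sum_{i\in\mc I}[\sigma_i^K=4]J_i^K\mb q^\top\bs\chi_i .
\end{align*}
The letter $3$ loads $\mb p$, and the letter $4$ reads out with $\mb q$. For $k=Kn+i$, let
\begin{align}\label{eq_z}
z'_k=\eps^3\sum_{j\ge0}\rho^j\bs\chi_i^\top\mb U^{K-1-2j},\qquad
z''_k=\gamma\sum_{j\ge1}\rho^j\sigma_{k-2nj}J_{k-2nj},
\end{align}
and $z=z'+z''$. This sequence vanishes outside the gates. Let $Z_k$ vanish outside the referee slots, with
\begin{align}\label{eq_Z}
Z_o^K={}&\eps^3\sum_{j\ge0}\rho^jV^{K-2j}\nonumber\\
&+\eps^2\sum_{j\ge0}\rho^j\sum_{i\in\mc I}\Big([\sigma_o^K\ne\sigma_o^{K-2j}]J_o^{K-2j}-[\sigma_o^K\ne\sigma_i^{K-2j}]J_i^{K-2j}\Big).
\end{align}
For $j=0$, the second line penalizes each gate whose letter differs from the referee's. For $j\ge1$, its first term serves to cancel the tail of that penalty. Finally, choose $W_{kl}$ by
\begin{align}\label{eq_W}
\sum_{l<k}W_{kl}J_l=z'_k-(\mathsf Mz)_k+Z_k+\gamma\sigma_k\sum_{j\ge1}\rho^jJ_{k+1-2nj}.
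\end{align}

These coefficients are realizable. Each depends only on $k-l$ and the two labels, because $z_k$ does not depend on $\sigma_k$. As sequences in $j$, they are $O(\eps^2)$ multiples of $\rho^j$ in $z'$, in $Z$ and in the last term. They are $O(\eps^3)$ multiples of $(j+1)\rho^j$ in $\mathsf Mz'$, and $O(1)$ multiples of $j\rho^j$ in $\mathsf Mz''$. The gates are five slots apart, $\mathsf M$ shifts slots by one to four, and $T_\sigma$ has zero diagonal. Hence two indices with the same slot are coupled only in \eqref{eq_Z}, and there only when their letters differ.

Let $\mathbb F$ be the field generated by $\pi$, $\ln2$ and the real algebraic numbers.

\begin{lem}\label{lem_real}
There are a Hurwitz matrix $A$ and a vector $\mb b$ over $\mathbb F$, independent of $\mb p$, and a vector $\mb c$ whose entries are $0$, $1$ and the entries of $\mb p$, such that $h(t)=\mb c^\top e^{At}\mb b$ satisfies
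\begin{align}
&h(m)=0,\qquad \int_m^{m+1}h=\int_m^{m+1}\hat h\qquad(m=0,1,\dots),\label{eq_int}\\
&|h(t)-h_0(t)|+|h'(t)-h_0'(t)|\le C\eps^2e^{-t}\qquad(t\ge0).\label{eq_close}
\end{align}
Moreover, $\operatorname{Re}H(s)<1$ for $\operatorname{Re}s\ge0$, and $A_0+\xi(P-I)$ is Hurwitz for all $\xi>0$.
\end{lem}
\begin{proof}
The kernel $\hat h$ itself satisfies \eqref{eq_close}, since $\rho^j\le\eps^3e^{-2L(j-1)}$ for $j\ge1$. It is affine in $\mb p$, and we approximate its $d+1$ coefficient functions separately.

Let $f$ be one of them, and let $G(t)=-\int_t^\infty f$. At nonnegative integers, $G$ is rational and $G'=0$. Extending the sums over $j$ to all integers does not change $f$ on $t\ge0$. Consequently
\[
G(t)=2^{-\nu t}\big(G_0(t)+tG_1(t)\big)\qquad(t\ge0)
\]
with $L$-periodic $C^2$ functions $G_0,G_1$. Their values and first derivatives at the integers lie in $\mathbb F$.

Approximate $G_0,G_1$ in $C^2$ by trigonometric polynomials with rational coefficients. Then correct the values and first derivatives at $0,\dots,L-1$ using a fixed trigonometric Hermite basis, which has coefficients in $\mathbb F$. The correction tends to zero with the approximation error. Differentiating the resulting approximation of $G$, and summing over the coefficient functions, gives \eqref{eq_int} and \eqref{eq_close}.

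Each of the $d+1$ approximants solves a stable linear differential equation, with coefficients and initial data in $\mathbb F$. The direct sum of their companion realizations gives $A,\mb b,\mb c$.

The Laplace transform of the density $\mu|_{t\ge0}$ tends to zero at infinity in $\operatorname{Re}s\ge0$, and its real part there is greater than $-1$. Since $\|h+\mu\|_{L^1(0,\infty)}=O(\eps)$, we get $\operatorname{Re}H<1$. The characteristic polynomial at gain $\xi$ is $\det(sI-A)\big(s+\xi(1-H(s))\big)$, so it has no root with $\operatorname{Re}s\ge0$.
\end{proof}

From now on we use this filter $h$. By \eqref{eq_int}, it has the same trajectories as $\hat h$ on regular schedules.

\subsection{Exact reduction to the grid}

By \eqref{eq_nom} and \eqref{eq_close}, the amplitudes on any regular schedule obey
\begin{align}\label{eq_eta}
a_k=\sum_{m\ge1}\eta_{km}a_{k-m},\qquad \eta_{km}=w_m+O(\eps^2e^{-m}).
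\end{align}
Here $w_m=0$ for $m>4$, and $\eta_{km}$ depends only on the gaps among $t_{k-m},\dots,t_k$. For positive amplitudes and $\omega_k=\ln(a_k/a_{k-1})$, this becomes
\[
\omega_k=\Psi_k(\omega):=\ln\sum_{m\ge1}\eta_{km}\exp(-\omega_{k-1}-\dots-\omega_{k-m+1}).
\]
On the ball $\sup_k|\omega_k|\le1/10$, we have
\begin{align}\label{eq_lip}
\Psi_k(0)=O(\eps^2),\qquad |\partial\Psi_k/\partial\omega_{k-j}|\le C\eps2^{-j}.
\end{align}

\begin{lem}\label{lem_princ}
Every regular schedule has a unique solution $\bar\omega=\Psi(\bar\omega)$ in this ball, and $\bar\omega_k=O(\eps^2)$. If two schedules agree for $k_0\le k\le k_1$, their solutions differ there by $O((3/4)^{k-k_0})$. A periodic regular schedule is unstable if $\bar\omega$ has a positive sum over one period.
\end{lem}
\begin{proof}
By \eqref{eq_lip}, $\Psi$ is a contraction of the ball. For two schedules as stated, the functions $\Psi_k$ differ by $O(\eps^22^{-(k-k_0)})$. The second claim follows by induction on $k$ from \eqref{eq_lip}. On a periodic schedule, uniqueness makes $\bar\omega$ periodic. A positive sum then gives a trajectory that is multiplied by a factor greater than one in each period. Its state, with $\bs\zeta(t)=\int_0^\infty e^{As}\mb b\,v(t-s)\,ds$, is an eigenvector of the product over a period.
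\end{proof}

\begin{lem}\label{lem_round}
If some periodic schedule is unstable, then some periodic forward schedule is unstable.
\end{lem}
\begin{proof}
Take a nonzero trajectory that tends to zero as $t\to-\infty$. There is a sample $r_0$ at which $|v|$ attains its maximum over $(-\infty,r_0]$. Scale so that $v(r_0)=1$. We follow the trajectory backwards from $r_0$.

\textbf{Step I: samples come in short bursts.} Suppose that a sample $r\le r_0$ has $v(r)=1-O(\eps)$. Since $\|h+\mu\|_{L^1(0,\infty)}=O(\eps)$,
\begin{align}\label{eq_near}
\int_0^\infty\mu(t)\big(1+v(r-t)\big)\,dt=O(\eps),
\end{align}
with a nonnegative integrand. The density $\mu|_{t\ge0}$ is positive almost everywhere on $[M,8M]$. Its $L^1$ distance from any of its translates by at most $5M$ is thus at most $2-c$. Hence every sample in $(r-5M,r]$ has value at least $-1+c/2$.

Let $s$ be the first such sample. Then \eqref{eq_near} gives $\int_0^{r-s}\mu=O(\eps)$, so $r-s=O(\eps^{1/3})$. The sample $r'$ preceding $s$ satisfies $r'\le r-5M$, and its value is held until $s$. So \eqref{eq_near} also gives $v(r')=-1+O(\eps)$. Since $h*v$ is Lipschitz with constant $C$ up to time $r_0$, the variation of $v$ over $(s,r]$ is $O(r-s)$. The same conclusions hold with the signs reversed.

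For $k\le0$, define recursively $s_k$ as the first sample in $(r_k-5M,r_k]$, and $r_{k-1}$ as the sample preceding $s_k$. Call $[s_k,r_k]$ \emph{burst} $k$. Put $a_k=(-1)^kv(r_k)$ and $\theta_k=r_k-s_k$. Let $k_0<0$ be the largest index with $a_{k_0}<1-\eps^{3/2}$, and let $\mc K=\{k_0+1,\dots,0\}$. Repeating the preceding argument a bounded number of times gives
\begin{align}\label{eq_burst}
a_l=1-O(\eps),\qquad\theta_l=O(\eps^{1/3})\qquad(k\in\mc K,\ k-8\le l\le k).
\end{align}

\textbf{Step II: the bursts lie near a regular schedule.} For $k\in\mc K$, \eqref{eq_close} gives
\[
1-\eps^{3/2}\le a_k\le1-6\eps+\eps(-1)^k\int_{(-\infty,r_k]}S(r_k-t)\,dv(t)+O(\eps^2).
\]
The signed integral is therefore at least $6-O(\eps^{1/2})$. The term $-t^2\phi(t)$ in $S$ contributes $O(\eps^{2/3})$.

The $m$-th group of bumps in $S$ lies in a window of length $2M+1$, which meets at most one burst. If it meets burst $l$, it contributes
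\[
2(-1)^{k-l-m}\phi(r_k-s_l-\ell)+O(\eps^{1/3}),
\]
where $\ell$ is the element of $\Lambda_m$ nearest to $r_k-s_l$. Each of the three windows must thus meet a burst with $k-l\equiv m\pmod2$ and $r_k-s_l-\ell=O(\eps^{1/6})$. Starting from burst $k$, successive ones among these bursts are less than $13M$ apart, and their indices differ by an odd number. As $r_j-r_{j-1}\ge5M$ for all $j$, that number is one. Hence $l=k-m$.

Denote the corresponding element of $\Lambda_m$ by $\ell_{km}$, and set
\[
\delta_k=\max\Big\{\theta_k,\ \max_{m=1,2,3}|r_k-s_{k-m}-\ell_{km}|\Big\}=O(\eps^{1/6})\qquad(k\in\mc K).
\]
For $l\le k_0$, set $\delta_l=\eps^{1/3}$. Define integers $t_{k_0},\dots,t_0$ by $t_0=0$ and $t_k-t_{k-1}=\ell_{k1}$. Integers that differ by less than one are equal, so $t_k-t_{k-m}=\ell_{km}$ whenever $k-m\ge k_0$. By Lemma~\ref{lem_comb}, these times extend to a periodic regular schedule, whose period is at most $|\mc K|+n$. Let $\eta_{km}$, $\Psi$ and $\bar\omega$ refer to this schedule.

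\textbf{Step III: leaving the grid costs more than it gains.} Fix $k\in\mc K$. We have $(-1)^kv>0$ on burst $k$, and the rest of the window read by $\mu$ carries the value $v(r_{k-1})$. Thus $-(-1)^k(\mu*v)(r_k)\le a_{k-1}$.

In the integral of $S$, move the whole jump of burst $l=k-m$, $0\le m\le3$, to the time $s_l$. The jump has size $a_l+a_{l-1}\ge1$. The variation that is moved is $O(\theta_l)$, and $|S'|\le C(\delta_k+\theta_l)$ on the relevant interval. So the change is at most $C\theta_l^2(\delta_k+\theta_l)$. Each of the four signed terms of $S$ has a nondegenerate maximum at its integer lag. Using \eqref{eq_burst}, we obtain
\begin{align}\label{eq_loss0}
(-1)^k(h_0*v)(r_k)\le\sum_{m=1}^4w_ma_{k-m}-c\eps\delta_k^2+C\eps^{4/3}\sum_{m=0}^3\delta_{k-m}^2 .
\end{align}
Now replace $a_{k_0}$ by $1-\eps^{3/2}$, and $a_l$ by $1$ for all $l<k_0$. No amplitude decreases, so \eqref{eq_loss0} remains true.

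To treat $h-h_0$, let $\tilde v=(-1)^la_l$ on $[t_l,t_{l+1})$. For $0\le t<k-k_0-1$, the functions $v(r_k-t)$ and $\tilde v(t_k-t)$ agree outside one interval for each $l\in\mc K$ with $l\le k$. This interval contains the integer $t_k-t_l$, has length $O(\delta_l+\dots+\delta_k)$, and lies in $t\ge k-l$. The kernel $h-h_0$ vanishes at integers. By \eqref{eq_close}, the two convolutions with this kernel therefore differ by at most
\[
C\eps^2\sum_{k_0<l\le k}e^{-(k-l)}(\delta_l+\dots+\delta_k)^2+C\eps^2e^{-(k-k_0)} .
\]
Apply the Cauchy--Schwarz inequality, recall that $\delta_{k_0}^2=\eps^{2/3}$, and combine with \eqref{eq_loss0}. This gives
\begin{align}\label{eq_loss}
a_k\le\sum_{m\ge1}\eta_{km}a_{k-m}-c\eps\delta_k^2+C\eps^{4/3}\sum_{j\ge0}2^{-j}\delta_{k-j}^2\qquad(k\in\mc K).
\end{align}

\textbf{Step IV: the regular schedule is unstable.} All amplitudes now lie in $[1-\eps^{3/2},1]$, so their logarithmic ratios $\omega_k$ are $O(\eps^{3/2})$. Taking logarithms in \eqref{eq_loss}, we can write $\omega_k=\Psi_k(\omega)-n_k+e_k$ on $\mc K$, where
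\[
n_k\ge c\eps\delta_k^2,\qquad e_k=C\eps^{4/3}\sum_{j\ge0}2^{-j}\delta_{k-j}^2 .
\]
The remaining sums are over $k\in\mc K$. We have $\sum e_k\le C\eps^{1/3}\sum n_k+C\eps^2$. By \eqref{eq_lip},
\[
\sum|\Psi_k(\omega)-\Psi_k(\bar\omega)|\le C\eps\sum|\omega_k-\bar\omega_k|+C\eps^{5/2}.
\]
It follows first that $\sum|\omega_k-\bar\omega_k|\le C\sum n_k+C\eps^2$, and then that
\[
\sum(\omega_k-\bar\omega_k)\le-(1-C\eps^{1/3})\sum n_k+C\eps^2\le C\eps^2 .
\]
But $\sum\omega_k=-\ln(1-\eps^{3/2})\ge\eps^{3/2}$. Including the at most $n$ remaining indices, the sum of $\bar\omega$ over a period is at least $\eps^{3/2}-C\eps^2>0$. The regular schedule is unstable by Lemma~\ref{lem_princ}. If it is not forward, apply Lemma~\ref{lem_crit}(c).
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm}
There are a fixed Hurwitz matrix $A$ and a fixed vector $\mb b$, with entries in $\mathbb F$, and an algorithm that maps each input $\mb p_0$ of Lemma~\ref{lem_rote} to a rational vector $\mb c$, with the following properties.
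\begin{enumerate}[(a)]
\item The matrix $A_0+\xi(P-I)$ is Hurwitz for every constant $\xi>0$.
\item If $\mb p_0$ is negative, then \eqref{eq_alg} converges exponentially for every $g$ satisfying Assumption~\ref{ass}.
\item If $\mb p_0$ is positive, then $x$ is unbounded for some initial state and some linear link whose gain switches periodically between two positive values.
\end{enumerate}
Consequently, the set of rational $\mb c$ for which \eqref{eq_alg} is absolutely stable is undecidable, and is not recursively enumerable.
\end{theorem}
\begin{proof}
Take the filter of Lemma~\ref{lem_real}, which gives (a). By Lemmas~\ref{lem_crit} and~\ref{lem_round}, it remains to show that an unstable periodic forward schedule exists exactly when $\mb p_0$ is positive. The last assertion then follows, because the positive inputs form a recursively enumerable, undecidable set.

\textbf{Step I: separating the data from the amplitude.} Let $a$ solve \eqref{eq_rec} on a forward schedule, and put $u=a-z$. Substitution of \eqref{eq_W} gives
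\begin{align}\label{eq_u}
u=\mathsf Mu+R,\qquad
R_k=Z_k+\gamma\sigma_k\sum_{j\ge1}\rho^j\big(u_{k+1-2nj}-u_{k-1-2nj}\big).
\end{align}
Here we used that $z$ vanishes at both neighbours of a gate. The weights of $\mathsf M$ beyond lag $j\ge1$ have total at most $C\eps2^{-j}$, so
\begin{align}\label{eq_du}
|u_k-u_{k-1}-R_k|\le C\eps\sum_{j\ge1}2^{-j}|u_{k-j}-u_{k-j-1}| .
\end{align}

Let $\mc C\subseteq\mathbb R^d$ be a convex cone that contains $\mb p$ and is invariant under all $T_\sigma$. Put
\[
\hat{\mc C}=\{(\lambda+\bs\chi_i^\top\mb y)_{i\in\mc I}:\lambda\in\mathbb R,\ \mb y\in\mc C\}.
\]
A frame is \emph{mixed} if its gates do not all carry the same letter. Regard $z^K$ and $J^K$ as vectors indexed by $\mc I$, and define the defect
\[
D_K=\dist(z^K,\hat{\mc C})+\sum_{i=0}^{n-1}|u_{Kn+i}-u_{Kn+i-1}|+[K\text{ is mixed}].
\]
At a gate, $J_k=u_k+u_{k-1}+z_k$. Hence $J^K$ is within $O(D_K)$ of some $(\lambda+\bs\chi_i^\top\mb y)_i\in\hat{\mc C}$. If all gates of the frame carry the letter $\sigma$, then
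\begin{align}\label{eq_frame}
\begin{aligned}
\mb U^K&=T_\sigma\mb y+\tfrac12[\sigma=3]J_o^K\mb p+O(D_K),\\
V^K&=[\sigma=4]\mb q^\top\mb y+O(D_K),\qquad
\sum_{i\in\mc I}(J_o^K-J_i^K)=O(D_K).
\end{aligned}
\end{align}
In that case $(\sigma_i^KJ_i^K)_i$ is also within $O(D_K)$ of $\hat{\mc C}$. In a mixed frame with $|J^K|\le C$, all these quantities are $O(1)$, hence $O(D_K)$.

Suppose that $J^K$ is bounded in mixed frames, and that $J_o^K\ge0$ if $\mc C\ne\mathbb R^d$. Distance to a convex cone is subadditive and positively homogeneous. So \eqref{eq_z} and \eqref{eq_frame} give
\begin{align}\label{eq_dist}
\dist(z^K,\hat{\mc C})\le C\eps^3\sum_{j\ge1}2^{-j}D_{K-j}.
\end{align}
For $k$ in frame $K$, \eqref{eq_Z} and \eqref{eq_u} give in the same way
\begin{align}\label{eq_R}
R_k=R_k^0+O\Big(\eps^3\sum_{j\ge1}2^{-j}D_{K-j}\Big).
\end{align}
The main term $R^0$ vanishes outside the referee slots, and
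\[
R^0_{Kn+o}=\eps^3\sum_{j\ge0}\rho^jV^{K-2j}-\eps^2\sum_{i\in\mc I}[\sigma_i^K\ne\sigma_o^K]J_i^K .
\]

\textbf{Step II: negative inputs.} Let $\mc C$ be the convex cone generated by the vectors $T\mb p$, where $T$ ranges over all products. Then $\mb q^\top\mb y\le0$ on $\mc C$.

Suppose that a periodic forward schedule is unstable. As before, it carries a trajectory with $a_k\to0$ as $k\to-\infty$, normalized so that $a_{k_1}=1$ and $|a_k|\le1$ for $k\le k_1$. By \eqref{eq_eta}, $|a_k-a_{k-1}|=O(\eps)$ for these $k$. Hence there is a block of whole frames before $k_1$ in which $J_k\ge1$, and across which $a$ rises from $\frac12+O(\eps)$ to $1-O(\eps)$. Since $z=O(\eps^3)$, the same is true of $u$.

For earlier frames, redefine $D_K=1$. All quantities in Step~I are bounded, so \eqref{eq_dist} and \eqref{eq_R} remain valid in the block. By \eqref{eq_frame}, $V^K\le CD_K$. Therefore $R_k=-n_k+e_k$ with $n_k\ge0$ and
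\[
n_{Kn+o}\ge\eps^2[K\text{ is mixed}],\qquad 0\le e_k\le C\eps^3\sum_{j\ge0}2^{-j}D_{K-j}.
\]
Sum over the block. From \eqref{eq_du},
\[
\sum|u_k-u_{k-1}|\le C\Big(1+\sum n_k+\sum e_k\Big).
\]
Together with \eqref{eq_dist}, this gives $\sum D_K\le C(1+\eps^{-2}\sum n_k)$, and then $\sum e_k\le C\eps^3+C\eps\sum n_k$. Summing \eqref{eq_du} once more, now with signs, we obtain
\[
\sum(u_k-u_{k-1})\le-\sum n_k+C\eps\Big(1+\sum n_k\Big)\le C\eps .
\]
This contradicts the rise of $u$ by $\frac12-O(\eps)$.

\textbf{Step III: positive inputs.} Choose a word in the letters $0,1,2$ whose product $T$ has $\mb q^\top T\mb p>0$. We use a schedule with no mixed frames, and write $\sigma^K$ for the letter of frame $K$. Let $\sigma^K=0$ for $K<0$, and $\sigma^0=3$. Follow this by the letters of the word, each repeated $m$ times, then by one frame $K_1$ with letter $4$, and then by the letter $0$ forever. Start from $a_k=1$ for $k<0$, which solves \eqref{eq_rec} there.

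By induction, $R_k=0$ and $u_k=1$ before the referee slot of frame $K_1$. Up to that frame, $z_i^K=\lambda^K+\bs\chi_i^\top\mb y^K$, where $\mb y^0=\mb 0$, $\mb y^1=\eps^3\mb p$ and, by \eqref{eq_z},
\[
\mb y^{K+1}=\eps^3T_{\sigma^K}\mb y^K+\rho_{\sigma^{K-1}}\mb y^{K-1}\quad(1\le K<K_1),\qquad
\rho_\sigma=\rho(1+\gamma\sigma).
\]
Thus the letter $\sigma$ acts on the pair $(\mb y^K,\rho_{\sigma^{K-1}}\mb y^{K-1})$ by
\[
\mc F_\sigma=\begin{pmatrix}\eps^3T_\sigma&I\\ \rho_\sigma I&0\end{pmatrix}.
\]
Restrict to the subspace on which $T_\sigma$ is idempotent. On the kernel of $T_\sigma$, the matrix $\mc F_\sigma$ has eigenvalues $\pm\sqrt{\rho_\sigma}$. On the range, it acts as a primitive nonnegative $2\times2$ matrix with Perron root $\lambda_\sigma>\sqrt{\rho_\sigma}$. Hence $\lambda_\sigma^{-m}\mc F_\sigma^m\to E_\sigma\otimes T_\sigma$, where $E_\sigma$ has positive entries. After a positive normalization, $\mb y^{K_1}$ therefore tends to $T\mb p$ as $m\to\infty$. Fix $m$ so that
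\[
r:=\eps^3\mb q^\top\mb y^{K_1}>0 .
\]
Since $\mb y^K=O(\eps^3)$, we have $r=O(\eps^6)$.

Now apply Step~I with $\mc C=\mathbb R^d$. The defects vanish before frame $K_1$. The terms $R_k^0$ are nonnegative and sum to $r/(1-\rho)$. Summing \eqref{eq_du}, \eqref{eq_dist} and \eqref{eq_R} over any finite number of frames gives $\sum D_K\le Cr$. It follows that
\[
u_k\longrightarrow u_\infty=1+r(1+O(\eps))>1 .
\]
By \eqref{eq_z}, $z=O(\eps^3)$ throughout. For $K>K_1$, we have $\sigma^K=0$ and $|\mb U^K|\le C(|z^K|+D_K)$. Hence $\limsup|z_k|\le C\eps^3\limsup|z_k|$, so $z_k\to0$ and $a_k\to u_\infty$.

All amplitudes are $1+O(\eps^3)$, so their logarithmic ratios form the sequence $\bar\omega$ of Lemma~\ref{lem_princ}. Its sum is $\ln u_\infty>0$. Repeat the frames $-K,\dots,K-1$ periodically. The new schedule agrees with the old one from frame $K_1+1-2K$ to frame $K-1$. By Lemma~\ref{lem_princ}, its sum over a period tends to $\ln u_\infty$ as $K\to\infty$. For large $K$ it is unstable, which completes the proof.
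\end{proof}

\begin{rem}
The destabilizing link in (c) is linear at each instant. The theorem therefore holds unchanged if $g(t,\cdot)$ must also be odd and non-decreasing, as the link maps of \cite{DR} are.
\end{rem}

\begin{rem}
Since the stable instances are not recursively enumerable, every sound and mechanically checkable system of stability certificates fails on some absolutely stable filter in this family. This applies to Lyapunov functions of any degree and to multipliers of any order.
\end{rem}

\section{Applications}\label{sec_app}

\subsection{The Lur'e problem}
Equation~\eqref{eq_alg} is the negative feedback connection of one scalar nonlinearity with the transfer function $(1-H(s))/s$. This is the indirect-control form of the Lur'e problem, with one pole at zero and all other poles stable. By Theorem~\ref{thm}, for time-varying nonlinearities in the infinite sector, this problem has no decidable criterion in the rational output weights $\mb c$.

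\subsection{Consensus over a switching weight-balanced network}
Let two agents each run the filter in \eqref{eq_alg}, with $\dot v_i=-w(t)(x_i-x_j)$ for $j\ne i$. Let $w(t)$ switch among finitely many positive values. The network is connected and weight-balanced at all times, and the link has no nonlinearity. The difference of the two states obeys \eqref{eq_comp} with $\xi=2w$. Every constant weight gives consensus, yet it is undecidable whether every switching weight does.

\subsection{Packet drops}
Suppose that the filter output is sent back to its input over a link that holds the last value received. The arrival times of the packets form a schedule, as in aperiodic sampled-data control \cite{Hetel}. The proof of Theorem~\ref{thm} shows that, for the same filters, it is undecidable whether some periodic pattern of arrivals makes this scalar loop diverge exponentially.

\section{Conclusions}\label{sec_con}

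\subsection{Concluding Remarks}
For general continuous-time momentum filters, convergence under all time-varying sector-bound links is undecidable. This holds with one link, a scalar quadratic cost, and a frozen system that is stable at every positive gain. Guarantees for networked algorithms must therefore use their particular structure or accept some conservatism. The filter constructed here has a fixed but very large order. The theorem does not assert undecidability for a specific low-order method, such as the one in \cite{DR}.

\subsection{Future Research}
Three restrictions remain. First, $A$ and $\mb b$ are not rational, because the grid uses $\pi$ and the exact tail uses $\ln2$. Second, the construction needs arbitrarily small and large gains, so it does not treat a prescribed finite sector. Third, the link varies in time, so a single time-invariant nonlinearity is not covered. It would also be useful to find the smallest filter order at which undecidability begins.

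\end{document}
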